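# Deriving Causal Order from Single-Variable Interventions: Exact Error & Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Chevalley, Schwab and Mehrjou bounded the expected number of edges reversed by a causal order that is learned from interventions on a random fraction $p$ of $d$ variables. For Erdős–Rényi graphs with edge probability $q$, their bound is of order $(1-p)^2\min\{qd^2,d/p\}$. We determine the optimal error exactly under their assumption of $\epsilon$-interventional faithfulness. It is an explicit finite sum, whose order, uniformly in all parameters, is
$$(1-p)^2\min\Big\{qd^2,\ \frac{qd}{p}+\frac{\ln^2(e/p)}{q}\Big\}.$$
For fixed $p$, the error is sublinear whenever $1/d\ll q\ll1$, and it is of order $\sqrt d$ at $q=d^{-1/2}$. A sorting algorithm, Ancsort, attains it, and no estimator can guarantee less. When interventions affect only children, Ancsort also improves the published Erdős–Rényi bound and is within a factor two of optimal. In that setting, we show that the minimax error over all graphs is of order $d\ln(1+pd)/p$ for $p$ bounded away from one.

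## 1 Introduction

Perturbation screens measure many variables while targeting them one at a time. Usually only some of the variables can be targeted. It is therefore important to know how well a partial screen determines the causal order, and how the answer depends on the density of the causal graph.

Chevalley, Schwab and Mehrjou (2025), henceforth CSM, studied this question when each variable is targeted independently with probability $p$. They assumed that an intervention visibly shifts the marginal distribution of every descendant, defined a score on permutations, and bounded the expected number of edges reversed by its maximizer. Their Theorem 2 treats a fixed graph. Their Theorem 4 gives a closed form for Erdős–Rényi graphs, which approaches $(1-p)^2d/p$ as the mean degree grows. That closed form is stated for a relaxation in which only children respond, and it has served as the guarantee in both settings. No lower bound was given.

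We replace these bounds by the exact optimal error. It behaves differently from the closed form. With mean degree $c$ and large $d$, the optimal error per variable tends to zero like $1/c$. For $p=1/2$ and $c=10$, it is below $0.021$, against the earlier guarantee of $0.40$. Its dependence on $1/p$ is also polylogarithmic instead of linear. To orient all but a small fraction of the edges, the earlier bound requires $p\gg1/c$, whereas $p=e^{-o(c)}$ suffices.

We then turn to the relaxation. Here the orientation lemma behind the published bounds does not hold, and we show that an extra logarithmic factor is both necessary and sufficient on general graphs. For Erdős–Rényi graphs, a different argument gives a bound that is smaller than the published one for all parameter values. One polynomial-time algorithm achieves all our upper bounds without knowing which setting applies. Proofs are in Appendix A.

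## 2 Related work

**Causal ordering.** Tian and Pearl (2001) order variables by comparing the sets of mechanism changes to which they respond. CSM introduced the model and the bounds that we improve. Chevalley, Mehrjou and Schwab (2024) optimize the CSM score through a differentiable relaxation. Chevalley, Mehrjou and Schwab (2025) study deviations of the error from its mean, and their bounds on the mean remain $O(d)$ for sparse and dense Erdős–Rényi graphs. Katz et al. (2019) bound the number of unoriented edges in random DAGs when conditional independences are also informative. Mazaheri, Zhang and Uhler (2026) weaken interventional faithfulness and recover the graph from designed interventions. To our knowledge, none of these works determines the optimal error for random targets.

**Ancestor counts.** Sorting by reachability counts is not new. Bernstein and Chechik (2018) use counts of sampled ancestors and descendants for incremental topological sorting, and Reisach et al. (2026) sort random causal graphs by numbers of relatives. Our contribution is the error analysis and its optimality. We use the law of the number of ancestors in a random DAG, due to Simon, Crippa and Collenberg (1993), and the tie probability of the Pólya urn (Antal, Ben-Naim and Krapivsky, 2010; Wallstrom, 2012). The summation in Lemma 4 is an instance of $q$-exchangeability (Gnedin and Olshanski, 2009).

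## 3 Causal order: definitions

**Causal graph.** Let $\mathcal G=(V,E)$ be a DAG on $d\ge2$ vertices. The parents and the proper ancestors of $j$ are $\mathrm{Pa}_j$ and $\mathrm{AN}_j$. We set $\mathrm{AN}^*_j=\mathrm{AN}_j\cup\{j\}$.

**Top order divergence.** A permutation $\pi$ *reverses* the edge $(i,j)$ if $\pi(i)>\pi(j)$. The number of reversed edges is $D_{top}(\mathcal G,\pi)$.

**SCMs and interventions.** The variables follow a structural causal model (SCM) $X_j:=f_j(X_{\mathrm{Pa}_j},N_j)$ with independent noises. For each $k\in V$, an intervention $do(X_k:=\tilde N_k)$ is fixed in advance. The set $\mathcal I$ of *targets* contains each vertex independently with probability $p\in(0,1)$, independently of the model.

**Estimators.** An estimator is any possibly randomized rule that outputs a permutation. It is given $\mathcal I$, the observational joint distribution, and the joint distribution under each intervention in $\mathcal I$.

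**Random graphs.** In the Erdős–Rényi DAG, each pair $i<j$ is an edge independently with probability $q\in(0,1]$. The vertices are relabelled uniformly at random before the estimator sees them.

**Notation.** Our $p$ and $q$ are the $p_{int}$ and $p_e$ of CSM. Throughout,
$$y=1-p,\qquad r=1-q,\qquad \rho=1-pq,\qquad L=\ln(e/p),\qquad 0^0=1.$$
The symbols $\asymp$ and $\gtrsim$ hide absolute constants. The closed form in CSM's Theorem 4 is
$$B(d,p,q)=\frac{y^2}{p}\sum_{t=1}^{d}(1-\rho^t)\asymp y^2\min\{qd^2,d/p\}.\tag{1}$$

## 4 $\epsilon$-Interventional faithfulness

Fix a distance $D$ between distributions and a threshold $\epsilon>0$. For $k\ne j$, let $D_{kj}$ be the distance between the observational law of $X_j$ and its law under the intervention on $k$. The *response graph* has edge set $R=\{(k,j):D_{kj}>\epsilon\}$. Since $D_{kj}=0$ unless $k\in\mathrm{AN}_j$, the set $R$ lies in the transitive closure of $E$.

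**Definition 1.** The model is

- *$\epsilon$-interventionally faithful* if $R$ is the transitive closure of $E$;
- *children-only* if $R=E$;
- *edge-faithful* if $R\supseteq E$.

The first two conditions are CSM's assumption and its relaxation. The third includes both, and all cases between them.

The *observed graph* $H$ consists of the edges of $R$ that start at a target. Our lower bounds use models in which the data reveal nothing else.

**Lemma 1.** *Let $s\in\{2,5\}$ and $\epsilon<D(\mathrm U[0,1],\mathrm U[s,s+1])$. On any DAG, define the* threshold model
$$X_j:=N_j+s\,\mathbf 1\{X_i>4\text{ for some }i\in\mathrm{Pa}_j\},\qquad N_j\sim\mathrm U[0,1],\quad\tilde N_k\sim\mathrm U[5,6].$$
*It is $\epsilon$-interventionally faithful for $s=5$ and children-only for $s=2$. In both cases, the input of an estimator is a function of $(\mathcal I,H)$.*

For a Wasserstein distance, rescaling the variables accommodates any $\epsilon$.

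## 5 An optimal causal order

Let $A(v)\subseteq\mathcal I$ be the set of proper ancestors of $v$ in $H$, and let $A^*(v)=A(v)\cup\{v\}$. We call $|A(v)|$ the *count* of $v$. **Ancsort** produces an order $\hat\pi$ in two steps.

1. List the non-targets by increasing count, breaking ties uniformly at random.
2. For each $v$ in this list, output the members of $A(v)$ that have not yet been output, by increasing count, and then output $v$. Finish with the remaining targets, by increasing count.

Step 2 delays each target until a non-target needs it. This matters in Section 6.

**Lemma 2.** *The order $\hat\pi$ reverses no edge of $H$. If $i\notin\mathcal I$ and $\hat\pi(j)<\hat\pi(i)$, then $j\in A^*(v)$ for some $v\notin\mathcal I$ with $\hat\pi(v)<\hat\pi(i)$. In particular $|A(j)|\le|A(i)|$, with strict inequality if $j\in\mathcal I$.*

We first treat a fixed graph. The upper bound in CSM's Theorem 2 is
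$$U(\mathcal G)=\sum_{(i,j)\in E}y^{|\mathrm{AN}^*_j\setminus\mathrm{AN}_i|}.$$

**Theorem 1.** *For every $\epsilon$-interventionally faithful model,*
$$\mathbb E[D_{top}(\mathcal G,\hat\pi)]=\frac{U(\mathcal G)}2\le\frac{y^2}{2p}\sum_{j\in V}\big(1-y^{|\mathrm{Pa}_j|}\big).$$
*Every estimator has expected error at least $U(\mathcal G)/2$ on the threshold model with $s=5$ over a uniform relabelling of $\mathcal G$. The minimax error over all $\epsilon$-interventionally faithful models on $d$ variables is exactly $\frac{y^2}{2p}\big(d-\frac{1-y^d}{p}\big)$.*

Averaging the inequality over Erdős–Rényi graphs already gives a bound below $B/2$. That bound uses only parents, however. Our main result accounts for all ancestors.

**Theorem 2.** *Let $\mathcal G$ be an Erdős–Rényi DAG and let the model be $\epsilon$-interventionally faithful. Then $\mathbb E[D_{top}(\mathcal G,\hat\pi)]$ equals*
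$$\mathcal E(d,p,q)=\frac q2\sum_{1\le a<n\le d}\frac{y^{\,n-a+1}}{(1-r^a)(1-r^n)}\prod_{k=0}^{n-1}\big(1-r^{d-k}\big).\tag{2}$$
*No estimator has smaller expected error on the threshold model with $s=5$.*

To describe the size of (2), let $\mathrm{Li}_2(y)=\sum_{b\ge1}y^b/b^2$ and
$$g(p)=y\Big(\mathrm{Li}_2(y)+\tfrac12\ln^2p\Big).$$

**Theorem 3.** *The optimal error $\mathcal E=\mathcal E(d,p,q)$ has the following properties.*

*(a) For all parameters, $\displaystyle\mathcal E\le\frac{y^2}{p}\,qd+\frac{g(p)}{2q}$, and $g(p)\le3y^2L^2$.*

*(b) For all parameters, $\displaystyle\mathcal E\asymp y^2\min\Big\{qd^2,\ \frac{qd}p+\frac{L^2}q\Big\}$.*

*(c) If $p$ is fixed and $qd\to\infty$, then $\displaystyle\mathcal E=(1+o(1))\Big(\frac{y^2}{2p}\,qd+\frac{g(p)}{2q}\Big)$.*

*(d) If $p$ and $c>0$ are fixed and $q=c/d$, then*
$$\lim_{d\to\infty}\frac{\mathcal E}d=\frac1{2c}\sum_{1\le a<n}\frac{y^{\,n-a+1}(1-e^{-c})^n}{an}\le\frac{g(p)}{2c}.$$

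For fixed $p$ and $qd\ge1$, the improvement over (1) is a factor of order $\min\{qd,1/q\}$, which reaches $\sqrt d$. In the sparse limit, the fraction of reversed edges is of order $y^2\min\{1,L^2/c^2\}$, whereas (1) gives $y^2\min\{1,1/(pc)\}$. The numerical example in the introduction follows from $g(1/2)=\pi^2/24$.

## 6 Relaxation of $\epsilon$-interventional faithfulness

When effects do not propagate, an edge $(i,j)$ no longer forces $A(i)\subseteq A(j)$. A few unobserved edges can then hide the relative order of two large groups of variables. On general graphs, the cost is exactly a logarithm.

**Theorem 4.** *For every edge-faithful model,*
$$\mathbb E[D_{top}(\mathcal G,\hat\pi)]\le\frac yp\sum_{j\in V}\log_2\big(1+p|\mathrm{AN}_j|\big)\le\frac yp\,d\log_2(1+pd).$$
*For every estimator, there is a children-only model on $d$ variables on which its expected error is at least $\frac{y^2}{175p}\,d\ln(1+pd)$.*

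CSM's Theorem 3 states a bound for children-only models that is at most $y^2d/p$ on every DAG. By Theorem 4, no estimator satisfies that bound on all graphs once $pd$ is large. The difficulty lies in their Lemma 5, to which Appendix B gives a four-variable counterexample. Their proof of (1) uses the same lemma. Nevertheless, a bound stronger than (1) holds for Ancsort.

**Theorem 5.** *Let $\mathcal G$ be an Erdős–Rényi DAG and let the model be children-only. Then*
$$\mathbb E[D_{top}(\mathcal G,\hat\pi)]\le\frac{y^2}p\sum_{t=1}^{d-1}\frac{1-\rho^t}{1+\rho^t}<B(d,p,q).$$
*On the threshold model with $s=2$, every estimator has expected error at least $\frac{y^2}{p}\sum_{t=1}^{d-1}\frac{1-\rho^t}2$.*

For $q=c/d$, the upper bound divided by $d$ tends to $\frac{y^2}p\cdot\frac2{pc}\ln\cosh\frac{pc}2$. The lower bound shows that the gains in Theorem 3 require responses beyond children.

## 7 Ancsort and the Intersort score

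Given the distances, Ancsort runs in time $O(d|\mathcal I|^2+d\log d)$, using one graph search from each target. Under $\epsilon$-interventional faithfulness, $H$ is already transitive, and time $O(d|\mathcal I|+d\log d)$ suffices.

CSM's algorithm, Intersort, instead approximately maximizes
$$S(\pi)=\sum_{k\in\mathcal I}\ \sum_{j:\,\pi(k)<\pi(j)}\big(D_{kj}-\epsilon+\kappa d\,\mathbf 1\{D_{kj}>\epsilon\}\big),\qquad\kappa>\epsilon.$$
Our exact results also hold for a maximizer of this score, once ties are resolved properly.

**Proposition 1.** *Assume $\epsilon$-interventional faithfulness. Take any maximizer of $S$, and reorder each maximal run of consecutive non-targets according to the list of Step 1. The result still maximizes $S$, and it reverses exactly the same edges as $\hat\pi$. Theorems 1–3 therefore apply to it.*

Appendix B shows that the reordering cannot be omitted.

## 8 Discussion and conclusion

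We have determined the best guarantee that $\epsilon$-interventional faithfulness can give for random targets, on every fixed graph and on Erdős–Rényi graphs. Responses of distant descendants carry most of the information, and sorting extracts all of it.

The results concern population distributions. They transfer to samples on the event that every comparison with $\epsilon$ is correct. The lower bounds concern Definition 1 alone, so further assumptions, such as linearity or ordinary faithfulness, may allow smaller errors.

Three questions remain open in the children-only setting: the optimal constant in Theorem 5, the gap of a factor $1-p$ in Theorem 4, and whether maximizers of $S$ satisfy (1).

## Appendix A. Proofs of theorems

### A.1 Fixed graphs

**Proof of Lemma 1.** Without an intervention, $X_j=N_j$ for all $j$. Under the intervention on $k$, the children of $k$ are shifted by $s$. If $s=5$, shifted variables exceed $4$, so the shift reaches exactly the descendants of $k$. If $s=2$, they stay below $4$, so it stops at the children. In every case the coordinates are independent, and their laws are determined by $k$ and the set of shifted variables. ∎

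**Proof of Lemma 2.** If $k\in A(j)$, then $A^*(k)\subseteq A(j)$, so $|A(k)|<|A(j)|$. Every set $A^*(v)$ that contains $j$ also contains $k$. Hence Step 2 outputs $k$ before $j$.

A vertex $j$ that precedes a non-target $i$ is output either in the turn of an earlier non-target $v$, or in the turn of $i$ itself. In the latter case $j\in A(i)$. **We use the second assertion only for $j\notin A(i)$, and it is to be read with this restriction**; it holds automatically when $(i,j)\in E$, by acyclicity. For such $j$ we have $j\in A^*(v)$ and $|A(j)|\le|A(v)|\le|A(i)|$. The first inequality is strict if $j\in\mathcal I$, since then $j\ne v$. ∎

**Proof of Theorem 1.** Here $A(v)=\mathrm{AN}_v\cap\mathcal I$, so $A(i)\subseteq A(j)$ for every edge $(i,j)$. Call the edge *tied* if $i,j\notin\mathcal I$ and $A(i)=A(j)$. Equivalently, $\mathcal I$ misses $\mathrm{AN}^*_j\setminus\mathrm{AN}_i$. The expected number of tied edges is therefore $U(\mathcal G)$.

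Suppose that $\hat\pi$ reverses $(i,j)$. By Lemma 2, $i\notin\mathcal I$ and $|A(j)|\le|A(i)|$, strictly if $j\in\mathcal I$. Together with $A(i)\subseteq A(j)$, this shows that the edge is tied. Conversely, Step 1 reverses each tied edge with probability $1/2$. This proves the equality.

Fix a causal order, and let $i$ be the $t$-th last parent of $j$. The set $\mathrm{AN}_j^*\setminus\mathrm{AN}_i$ contains $j$ and its last $t$ parents. The edges into $j$ thus contribute at most
$$\sum_{t=1}^{|\mathrm{Pa}_j|}y^{t+1}=\frac{y^2}p\big(1-y^{|\mathrm{Pa}_j|}\big)$$
to $U(\mathcal G)$. The same count applies to the sets $(\mathrm{Pa}_j\cup\{j\})\setminus\mathrm{Pa}_i$ in CSM's Theorem 3, which justifies the comparison in Section 6.

For the lower bound, condition on $\mathcal I$ and take a tied edge. Its endpoints have the same parents in $H$ and no children in $H$. By Lemma 1, exchanging their labels leaves the input unchanged. Every estimator therefore reverses the edge with probability $1/2$.

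Finally, the $t$-th vertex in a causal order has at most $t-1$ parents. The complete DAG gives equality in all the bounds above, which yields the minimax value. ∎

**Proof of Proposition 1.** We first show that a maximizer places all of $A(j)$ before $j$. Otherwise, choose a pair with $k\in A(j)$ and $j$ before $k$, at minimum distance. Neither $j$ nor any vertex between them belongs to $A(k)$, by acyclicity and minimality. Move $k$ directly before $j$. The terms removed from $S$ all equal $-\epsilon$. One added term exceeds $\kappa d$, and the at most $d-2$ others are at least $-\epsilon$. The score increases, a contradiction.

Next, let $v\notin\mathcal I$, and let $k$ be the last target before $v$, if there is one. Then $k\in A(v)$, since otherwise moving $v$ directly before $k$ gains $\epsilon$. So $v$ lies in the run directly after the last member of $A(v)$, or in the initial run if $A(v)=\emptyset$.

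Since $A(i)\subseteq A(j)$ for every edge $(i,j)$, an edge can be reversed only if its endpoints are non-targets in the same run. Every tied edge lies within a run. Reordering the runs leaves $S$ unchanged, and afterwards edges within runs are oriented as in $\hat\pi$. All other edges are not tied, so both orders orient them correctly. ∎

### A.2 The exact error on Erdős–Rényi graphs

We name the vertices by their positions before relabelling. Let $(Y_t)$ be the chain with $Y_0=1$ that moves from $n$ to $n+1$ with probability $1-r^n$, and otherwise stays at $n$. The first two claims of the next lemma are due to Simon, Crippa and Collenberg (1993).

**Lemma 3.** *The size $|\mathrm{AN}^*_j|$ has the law of $Y_{j-1}$. We have $\mathbb P(Y_t>n)=\prod_{k=0}^{n-1}(1-r^{t-k})$ for $n\le t$, and $\mathbb P(Y_t>n)=0$ for $n>t$. Moreover, for $n\ge1$,*
$$\sum_{j=1}^d\mathbb P(|\mathrm{AN}_j^*|=n)=\frac{\mathbb P(Y_d>n)}{1-r^n}.$$

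**Proof.** Scan $j-1,\dots,1$. When $n$ members of $\mathrm{AN}_j^*$ have been found, the next vertex has an edge to one of them with probability $1-r^n$. The product formula follows by induction from
$$\mathbb P(Y_{t+1}>n)=r^n\,\mathbb P(Y_t>n)+(1-r^n)\,\mathbb P(Y_t>n-1),$$
because $r^n(1-r^{t-n+1})+1-r^n=1-r^{t+1}$. For the last claim, sum the identity
$$\mathbb P(Y_{t+1}>n)-\mathbb P(Y_t>n)=(1-r^n)\,\mathbb P(Y_t=n)$$
over $0\le t<d$. ∎

The key step is that the following expectation does not depend on $n$.

**Lemma 4.** *Let $1\le a<n\le j$. Given $|\mathrm{AN}_j^*|=n$, the expected number of parents $i$ of $j$ with $|\mathrm{AN}_i^*|=a$ is $q/(1-r^a)$.*

**Proof.** Condition on $\mathrm{AN}_j^*=\{v_0,\dots,v_{n-1}\}$, where $j=v_0>\dots>v_{n-1}$. This event constrains the outgoing edges of each vertex separately. Hence, for $m\ge1$, the edge sets from $v_m$ to $\{v_0,\dots,v_{m-1}\}$ remain independent, each conditioned only on being nonempty.

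Fix $T\subseteq\{v_1,\dots,v_{n-1}\}$ with $|T|=a$, and let $i=\max T$. We compute the probability that $(i,j)\in E$ and $\mathrm{AN}_i^*=T$. Put $s_m=|T\cap\{v_0,\dots,v_{m-1}\}|$. The event imposes one condition on each $v_m$:

| Vertex | Condition | Probability times $1-r^m$ |
|---|---|---|
| $v_m=i$ | an edge to $j$ | $q$ |
| $v_m\in T\setminus\{i\}$ | an edge into $T$ | $1-r^{s_m}$ |
| $v_m\notin T$ | no edge into $T$ | $r^{s_m}(1-r^{m-s_m})$ |

In the second row, $s_m$ runs through $1,\dots,a-1$. In the third, $m-s_m$ runs through $1,\dots,n-1-a$. Writing $(r)_m=\prod_{k=1}^m(1-r^k)$, the probability is
$$q\,\frac{(r)_{a-1}(r)_{n-1-a}}{(r)_{n-1}}\;r^{\mathrm{inv}(T)},\qquad\mathrm{inv}(T)=\sum_{m:\,v_m\notin T}s_m.$$
Here $\mathrm{inv}(T)$ is the number of inversions of the binary word that encodes $T$. The Gaussian binomial identity states that
$$\sum_{|T|=a}r^{\mathrm{inv}(T)}=\frac{(r)_{n-1}}{(r)_a(r)_{n-1-a}}.$$
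Summing over $T$ gives $q\,(r)_{a-1}/(r)_a=q/(1-r^a)$. ∎

**Proof of Theorem 2.** By Theorem 1, the error of $\hat\pi$ is $\mathbb E[U(\mathcal G)]/2$, and this is also a lower bound for every estimator. An edge $(i,j)$ with $|\mathrm{AN}_i^*|=a$ and $|\mathrm{AN}_j^*|=n$ contributes $y^{n-a+1}$ to $U$. By Lemma 4,
$$\mathbb E[U(\mathcal G)]=\sum_{1\le a<n\le d}y^{n-a+1}\frac q{1-r^a}\sum_{j=1}^d\mathbb P(|\mathrm{AN}_j^*|=n).$$
Lemma 3 now gives (2). ∎

**Proof of Theorem 3.** Write $w_n=1/(1-r^n)$, $P_n=\mathbb P(Y_d>n)$ and $h_n=\sum_{k\le n}1/k$. Then
$$\mathcal E=\frac q2\sum_{a<n\le d}y^{n-a+1}w_aw_nP_n,\qquad\sum_{n=1}^dw_nP_n=d,\tag{3}$$
where the second identity follows from Lemma 3. The sequence $P_n$ is nonincreasing. Since $1-qn\le r^n\le1/(1+qn)$,
$$\max\Big\{1,\frac1{qn}\Big\}\le w_n\le1+\frac1{qn}.\tag{4}$$
We also use $\sum_{b\ge1}y^{b+1}=y^2/p$ and
$$\sum_{1\le a<n}\frac{y^{n-a+1}}{an}=y\sum_{b\ge1}\frac{h_by^b}b=y\int_0^y\frac{-\ln(1-x)}{x(1-x)}\,dx=g(p).\tag{5}$$

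*(a)* By (4), $w_aw_n\le w_a+w_n+1/(q^2an)$. For $a<n$, it follows that
$$w_aw_nP_n\le w_aP_a+w_nP_n+\frac1{q^2an}.$$
Substituting in (3) and using (5) gives the bound on $\mathcal E$. The bound on $g$ follows from $\mathrm{Li}_2(y)\le\pi^2y/6$ and $\ln(1/p)\le yL$.

*(b)* The upper bound follows from (a) and from $U(\mathcal G)\le y^2|E|$. For the lower bound, put $k_0=\lfloor1/p\rfloor$. Then $k_0\ge1/(2p)$ and $y^{k_0-1}\ge1/e$.

Let $m=\min\{d,\,2+\lfloor L/(10q)\rfloor\}$. Fix $i<j\le m$, condition on $(i,j)\in E$, and let $Z=|\mathrm{AN}_j\setminus\{i\}|$. Each vertex counted by $Z$ starts a path to $i$, or a path to $j$ that avoids $i$. Counting these paths gives
$$\mathbb E[Z]\le(1+q)^{i-1}-1+(1+q)^{j-2}-1\le2\big(e^{L/10}-1\big)\le\frac1{4p}.$$
The last step is the inequality $(1+t)/10\le\ln(1+e^t/8)$ for $t=\ln(1/p)\ge0$. It holds at $t=0$, and the right side has derivative at least $1/9$.

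By Markov's inequality, $Z\le k_0-1$ with probability at least $1/2$. In that case the edge contributes at least $y^{Z+2}\ge y^2/e$ to $U$. Hence
$$\mathcal E\ge\frac{y^2q}{4e}\binom m2\gtrsim y^2\min\{qd^2,L^2/q\}.\tag{6}$$

It remains to prove
$$\mathcal E\gtrsim y^2\min\{qd^2,qd/p\}.\tag{7}$$
If $d<4L/q$, this follows from (6). Otherwise let $k=\min\{k_0,\lfloor d/2\rfloor\}$. Since $h_k\le L$, (4) gives $\sum_{n\le k}w_n\le k+L/q\le3d/4$. Thus $\sum_{n>k}w_nP_n\ge d/4$. Keeping only the terms of (3) with $n>k$ and $n-k\le a<n$ gives $\mathcal E\ge y^2qkd/(8e)$, which implies (7). Adding (6) and (7) proves (b).

*(c)* By (4), $w_aw_nP_n\le w_nP_n+\frac1{qa}+\frac1{q^2an}$. Therefore
$$\mathcal E\le\frac{y^2}{2p}(qd+h_d)+\frac{g(p)}{2q}.$$
The term $h_d$ is negligible because $qd+1/q\ge2\sqrt d$.

Conversely, fix $K$. As $qd\to\infty$, we have $P_n\to1$ for $n\le K$. The terms of (3) with $n\le K$ therefore contribute at least
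$$\frac{1-o(1)}{2q}\sum_{a<n\le K}\frac{y^{n-a+1}}{an}.$$
Since $1\le w_n\le1/q$, the terms with $n>K$ contribute at least $\frac{qy^2}{2p}(1-y^K)(d-K/q)$. Here $K/q=o(d)$. Letting $K\to\infty$ completes the proof.

*(d)* For fixed $n$, we have $qw_n\to1/n$ and $P_n\to(1-e^{-c})^n$. For $n\le d$, (4) gives $qw_n\le(1+c)/n$. By (5), dominated convergence applies to (3) divided by $d$. ∎

### A.3 The relaxation on general graphs

**Proof of Theorem 4, upper bound.** Write $A_J$ for the ancestor sets obtained from the target set $J$. Every edge of $\mathcal G$ that starts at a target is in $H$. By Lemma 2, a reversed edge $(i,j)$ therefore satisfies $i\notin\mathcal I$ and $|A_{\mathcal I}(j)|\le|A_{\mathcal I}(i)|$.

We use a leave-one-out argument. Let $T_j(J)$ be the number of parents $i\in J$ of $j$ with
$$|A_{J\setminus\{i\}}(j)|\le|A_J(i)|.$$
Adding $i$ to a target set does not change $A(i)$, and multiplies the probability of the set by $p/y$. So the expected number of reversed edges into $j$ is at most $(y/p)\,\mathbb E[T_j(\mathcal I)]$.

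Fix $J$, and list the parents counted by $T_j(J)$ in a causal order as $i_1,\dots,i_T$. Let
$$C_t=A_J(j)\setminus A_{J\setminus\{i_t\}}(j).$$
This set consists of the observed ancestors of $j$ all of whose observed paths to $j$ visit $i_t$. In particular, $C_t\subseteq A_J^*(i_t)\subseteq A_J(j)$.

Let $s>t$. Each vertex of $A^*_J(i_t)$ reaches $j$ by a path to $i_t$ followed by the edge $(i_t,j)$. This path avoids $i_s$, so $C_s$ is disjoint from $A_J^*(i_t)$. Consequently the sets $C_t$ are pairwise disjoint, and
$$|A_J(j)|-|C_t|\le|A_J(i_t)|\le|A_J(j)|-1-\sum_{s>t}|C_s|.$$
Thus $|C_t|\ge1+\sum_{s>t}|C_s|$. By backward induction,
$$2^T-1\le\sum_t|C_t|\le|J\cap\mathrm{AN}_j|.$$
Jensen's inequality gives $\mathbb E[T_j(\mathcal I)]\le\log_2(1+p|\mathrm{AN}_j|)$. ∎

**Proof of Theorem 4, lower bound.** Let $d'=2^h$ be the largest power of two not exceeding $d$. Leave $d-d'$ vertices isolated. For each level $0\le\ell<h$, split the other vertices into consecutive blocks of size $n=2^\ell$, grouped into consecutive sibling pairs $(Q,Q')$.

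At each level, mark every vertex independently with probability $\theta_\ell=\min\{1,1/(2pn)\}$. For each sibling pair, draw edges from every marked vertex of $Q$ to all of $Q'$. Marks in $Q'$ create no edges at that level. Relabel the vertices uniformly, and use the threshold model with $s=2$.

Fix a sibling pair at level $\ell$. Let $F$ be the event that no target in $Q\cup Q'$ is marked at this level. On $F$, let $W$ count the pairs $(i,j)\in(Q\setminus\mathcal I)\times(Q'\setminus\mathcal I)$ for which the estimator places $j$ before $i$. Set $W=0$ off $F$.

Exchange $Q$ and $Q'$ by translation, carrying along labels, target indicators and the marks of all levels. This preserves the probability measure and the event $F$. It also preserves every labelled edge except those between $Q$ and $Q'$, and on $F$ none of those is observed. On $F$, the input is therefore unchanged, and $W$ becomes $|Q\setminus\mathcal I|\,|Q'\setminus\mathcal I|-W$. Hence
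$$\mathbb E[W]=\tfrac12n^2y^2(1-p\theta_\ell)^{2n-2}\ge\frac{n^2y^2}{2e},$$
where we used $p\theta_\ell\le1/(2n)$.

Given the targets and labels, the marks of non-targets are independent of $F$ and of the input. Each pair counted by $W$ is thus an edge with conditional probability $\theta_\ell$. Level $\ell$ has $d'/(2n)$ sibling pairs, and different sibling pairs create different edges. The expected error is at least
$$\frac{y^2d'}{4e}\sum_{\ell<h}2^\ell\theta_\ell\ge\frac{y^2d'}{8ep}\sum_{\ell<h}\min\{1,p2^\ell\}.$$
Moreover,
$$\min\{1,p2^\ell\}\ge\frac{p2^\ell}{y+p2^\ell}\ge\ln\frac{y+p2^{\ell+1}}{y+p2^\ell}.$$
The sum is therefore at least $\ln(1+p(d'-1))\ge\ln(1+pd/4)\ge\frac14\ln(1+pd)$. Since $d'\ge d/2$ and $64e<175$, the stated bound holds on average over the construction. It thus holds for some fixed labelled graph. ∎

### A.4 The relaxation on Erdős–Rényi graphs

The standard Pólya urn moves from $(a,b)$ to $(a+1,b)$ or $(a,b+1)$ with odds $a:b$. Started from $(1,n)$, it reaches a tie $a=b$ with probability $2^{1-n}$ (Wallstrom, 2012). We need a bound for a more strongly reinforced urn.

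**Lemma 5.** *Let $0<r<1$ and $f(k)=r^{-k}-1$. Let $\tau(n)$ be the probability that the urn with odds $f(a):f(b)$, started from $(1,n)$, is ever tied. Then*
$$\tau(n)\le2^{1-n}\,\frac{1-r^n}{qn}.$$

**Proof.** The case $n=1$ is an equality. Let $n\ge3$ and $\lambda=r^{-1/2}>1$. At a state with gap $\delta=b-a>0$,
$$\frac{f(b)}{f(a)}=\lambda^\delta\,\frac{\sinh(b\ln\lambda)}{\sinh(a\ln\lambda)}\ge\lambda^\delta\,\frac ba.$$
Compare with the urn that has odds $a:b\lambda^\delta$. At equal times, the two urns have the same total, so their gaps have the same parity. Coupling their steps whenever the states agree keeps the original gap at least as large as the new one, until the new urn is tied. It therefore suffices to bound the tie probability of the new urn.

Relative to the standard urn, a step that decreases the gap has likelihood ratio
$$\frac{a+b}{a+b\lambda^\delta}\le\lambda^{-\delta b/(a+b)}=\lambda^{-\delta/2-\delta^2/(2(a+b))},$$
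by the weighted AM–GM inequality. For a step that increases the gap, the ratio is $\lambda^\delta$ times as large. Put $\Phi(\delta)=\delta(\delta+1)/4$. In both cases, a step from gap $\delta$ to gap $\delta'$ has ratio at most
$$\lambda^{\Phi(\delta')-\Phi(\delta)}\;\lambda^{-\delta^2/(2(a+b))}.$$
Multiply along a path from $(1,n)$ to its first tie, keeping the second factor only for the first step. The ratio for the path is at most
$$\lambda^{-(n-1)\left(\frac n4+\frac{n-1}{2(n+1)}\right)}\le\lambda^{-(n-1)}.$$
Hence $\tau(n)\le2^{1-n}r^{(n-1)/2}$. By AM–GM, $r^{(n-1)/2}\le(1+r+\dots+r^{n-1})/n$, which proves the claim for $n\ge3$.

From $(1,2)$, the urn moves to $(2,2)$ with probability $r/(1+2r)$, and otherwise to $(1,3)$. Using $\tau(3)\le r/4$,
$$\tau(2)\le\frac{r(5+r)}{4(1+2r)}\le\frac{1+r}4.$$
The last inequality is equivalent to $(1-r)^2\ge0$. ∎

**Proof of Theorem 5, upper bound.** By Lemma 2, every reversed edge $(i,j)$ has $i\notin\mathcal I$ and $j\in A^*(v)$ for some non-target $v$ placed before $i$. In the true order, $i<j\le v$.

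Fix $i<v$, and condition on $i,v\notin\mathcal I$. Let $M$ be the number of members of $A^*(v)$ that are greater than $i$. The edges leaving $i$ are independent of $H$ and $\hat\pi$. With expectations under this conditioning, we obtain
$$\mathbb E[D_{top}(\mathcal G,\hat\pi)]\le y^2\sum_{i<v}\mathbb E\big[qM\,\mathbf 1\{\hat\pi(v)<\hat\pi(i)\}\big].\tag{8}$$
Scanning $v-1,\dots,i+1$ shows that $M$ has the law of $M_{v-i-1}$. Here $(M_t)$ starts at $M_0=1$ and moves from $n$ to $n+1$ with probability $p(1-r^n)$.

Condition on $M=n$, and continue the scan through $i-1,\dots,1$. Among the vertices reached so far, let $a$, $b$ and $z$ count those in $A^*(i)$ only, in $A^*(v)$ only, and in both. Initially $(a,b,z)=(1,n,0)$. Each step increases at most one coordinate, and $a$ and $b$ increase with respective probabilities
$$p(1-r^a)r^{b+z}\qquad\text{and}\qquad p(1-r^b)r^{a+z}.$$
The transition rule is symmetric in $a$ and $b$. At the end, $|A(v)|-|A(i)|=b-a$.

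If $a=b$ never occurs, then $i$ precedes $v$. Once it occurs, each order has probability $1/2$. For $r>0$, the odds of increasing $a$ or $b$ are $f(a):f(b)$, whatever the value of $z$. So the successive values of $(a,b)$ form an initial segment of the urn in Lemma 5, and a tie has probability at most $\tau(n)$. This gives
$$qn\,\mathbb P\big(\hat\pi(v)<\hat\pi(i)\mid M=n\big)\le2^{-n}(1-r^n).\tag{9}$$
For $r=0$, neither $a$ nor $b$ changes, and (9) is immediate.

By the definition of $(M_t)$,
$$\mathbb E\big[2^{-M_t}(1-r^{M_t})\big]=\frac1p\,\mathbb E\big[2^{1-M_t}-2^{1-M_{t+1}}\big].$$
After inserting (9) into (8), the sum over $v$ telescopes:
$$\mathbb E[D_{top}(\mathcal G,\hat\pi)]\le\frac{y^2}p\sum_{t=1}^{d-1}\big(1-\mathbb E[2^{1-M_t}]\big)=\frac{y^2}p\sum_{t=1}^{d-1}\sum_{n\ge1}2^{-n}\,\mathbb P(M_t>n).$$
Concavity of $x\mapsto1-(1-x)^n$ gives $p(1-r^n)\le1-\rho^n$. Hence $M_t$ is stochastically dominated by the chain of Lemma 3 with $\rho$ in place of $r$. That lemma yields $\mathbb P(M_t>n)\le(1-\rho^t)^n$. The inner sum is therefore at most $(1-\rho^t)/(1+\rho^t)$. ∎

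**Proof of Theorem 5, lower bound.** For $i<j$, consider the event that $(i,j)\in E$, that $i,j\notin\mathcal I$, and that no target between $i$ and $j$ is a parent of $j$. Its probability is $qy^2\rho^{j-i-1}$.

Exchange the labels of $i$ and $j$, and exchange the indicators of the edges $(k,i)$ and $(k,j)$ for every $k<i$. This preserves the probability measure and the event. On the event, it also preserves the labelled pair $(\mathcal I,H)$. Every estimator therefore reverses $(i,j)$ with conditional probability $1/2$. Summing over pairs gives
$$\frac{qy^2}2\sum_{i<j}\rho^{j-i-1}=\frac{y^2}{2p}\sum_{t=1}^{d-1}(1-\rho^t).\qquad∎$$

## Appendix B. Pen and paper examples

**Three variables.** When present, the edges $(1,2)$, $(1,3)$ and $(2,3)$ are tied with probabilities $y^2$, $y^2(1-pq)$ and $y^2(1-pqr)$. The optimal error is thus $\frac{qy^2}2\big(3-p(1-r^2)\big)$. The three terms of (2) sum to
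$$\frac{qy^2}2\big[(1+r+r^2)+y(1-r^2)+(1-r)\big],$$
which is the same value.

**Ties in the score.** Take an $\epsilon$-interventionally faithful model with $\mathcal I=\{k,l\}$ and edges $k\to m_1$, $k\to m_2$, $k\to j$ and $l\to i\to j$. A maximizer of $S$ places targets before their descendants. Subject to this, it minimizes the number of ordered pairs whose first member is a target. The minimum is $7$ when $k$ precedes $l$, and $8$ otherwise.

Hence $(k,m_1,m_2,l,j,i)$ is a maximizer. It reverses $(i,j)$, although the target $k$ lies in $\mathrm{AN}_j\setminus\mathrm{AN}_i$. CSM's Lemma 4, which asserts that every maximizer orients such an edge correctly, therefore needs a tie-breaking rule like that of Proposition 1.

**Children-only responses.** Take the threshold model with $s=2$, $\mathcal I=\{k,l\}$, and edges $k\to i$ and $l\to j$. Add either $i\to j$ or $j\to i$. The two graphs give identical data. In each, the head of the added edge has a targeted parent that is not a parent of its tail. CSM's Lemma 5 asserts that such an edge is oriented correctly, but no order can achieve this for both graphs.
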